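\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Prb}{\mathsf{P}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Optimal Nonparametric Decentralized Sequential Detection over a Noisy Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several nodes observe independent data and report to a fusion center over a noisy multiple access channel, with bounded inputs and no feedback. The null distributions are known and the alternative is arbitrary. Earlier sequential tests for this problem have delay bounds that exceed the centralized optimum. We construct one test, based on universal source coding, which matches to first order, under both hypotheses, the centralized Sequential Probability Ratio Test that knows the alternative. This holds whenever the local divergences in both directions are at most two thirds of an explicit channel constant. The factor two thirds is the best possible for symmetric log-concave noise. For stronger alternatives we characterize all the rates attainable by nodes that do not know the target error level. On the Gaussian channel with $L$ nodes, such nodes lose the factor $(4/\pi^2+o(1))(\log\log L)^2$ against the cut-set bound. Nodes that know the error level lose a factor of at most three.
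\end{abstract}

\section{Introduction}
In distributed detection a fusion center (FC) decides between hypotheses from the reports of several local nodes. Sensor networks and cooperative spectrum sensing are the standard applications. In both, the distribution of the observations is typically known when no signal is present and unknown otherwise. The reports share a wireless channel, so the FC sees only their noisy sum. We ask how much detection time is lost because of these two restrictions.

The benchmark is Wald's Sequential Probability Ratio Test (SPRT), run on all the observations with both distributions known (\cite{Wald}). Over noiseless links, asymptotically optimal decentralized tests are available for simple hypotheses (\cite{Mei,FM}) and for parametric composite hypotheses (\cite{LLWL}). For known distributions, noisy links are treated in \cite{YMW} and a noisy multiple access channel (MAC) in \cite{SS12}. Fixed sample size error exponents over noisy channels are studied in \cite{SW,SG,BW}, again with known distributions.

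Universal testing on a finite alphabet goes back to \cite{Hoeffding}, and sequential tests built from universal source codes appear in \cite{JB}. For a single observer on a general alphabet, recent work gives one sided tests with the optimal first order delay simultaneously over large nonparametric classes (\cite{RR,Ramdas1,DS}). These results involve no communication channel.

The closest work is that of Sreedharan and Sharma \cite{SS13}, who combine an unknown alternative with a noisy MAC. Let $d_l\geq\lambda$ be the divergence of the alternative from the null at node $l$, and let $D^1=\sum_l(d_l-\lambda/2)$. Under moment conditions, their Theorem 3 bounds the stopping time under the alternative by
\begin{equation}\label{eq:old}
\limsup_{c\to0}\frac{N}{|\log c|}\leq\frac1{D^1}+\frac1{\Delta}\Big(1+\frac{E|\xi^*|}{D^1}\Big).
\end{equation}
Here $\Delta$ is the drift of the fusion statistic when all nodes report correctly, and $\xi^*$ is its increment when all report wrongly. A similar bound holds under the null. Their Theorem 4 gives error probabilities $o(c)$ under further conditions, and both theorems use local thresholds that depend on the unknown $d_l$. Bounds of the same form are stated in \cite{GSS} for a simpler local statistic. Robust versions are developed in \cite{SaS}, where it is noted that no optimal algorithm is known.

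In this paper we replace the right side of \eqref{eq:old} by the centralized constant $1/\sum_l d_l$, and obtain the centralized constant under the null at the same time. The noise, the amplitudes and the number of nodes stay fixed. The only condition on the alternative is that the local divergences, in both directions, do not exceed $2\kappa/3$, where $\kappa$ depends on the channel alone. This threshold is sharp (Theorem \ref{thm:main}). Theorems \ref{thm:region} and \ref{thm:gauss} describe what is possible above it.

Several ingredients are borrowed. The local statistic is that of \cite{JB,SS13} with a quantizer that is refined over time; coding over partitions is also used in \cite{Ramdas2}. Forwarding a graded summary of each block during the next block follows Ling and Scarlett \cite{LS}. Letting the channel count the nodes in each state is type-based multiple access (\cite{MT,LiuS}). The constant $\pi$ in Theorem \ref{thm:gauss} has the same origin as in the optimal margin of half intervals found in \cite{FSSS}.

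Section \ref{sec:model} gives the model and Section \ref{sec:single} the single node statistic. Section \ref{sec:dec} presents and analyses the decentralized algorithm. Section \ref{sec:opt} contains the three theorems, and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Model}\label{sec:model}
Node $l\in\{1,\ldots,L\}$ observes real i.i.d.\ variables $X_{1,l},X_{2,l},\ldots$, independently of the other nodes. Under $H_0$ the laws are $P^0=(P^0_1,\ldots,P^0_L)$, which are known. An \emph{alternative} is any $P=(P_1,\ldots,P_L)\neq P^0$. Its divergence vectors $d,r\in[0,\infty]^L$ are
\[d_l=D(P_l\|P^0_l),\qquad r_l=D(P^0_l\|P_l).\]
Logarithms are natural, $|v|=\sum_l v_l$, and $D(Q\|P)=\sum_lD(Q_l\|P_l)$. We write $\Prb_0,E_0$ under $H_0$ and $\Prb_P,E_P$ under $P$.

At time $k$ node $l$ transmits $U_{k,l}$, a function of $X_{1,l},\ldots,X_{k,l}$. It lies in a compact set $\mathcal U\subset\mathbb R$ with least element $b_0$ and greatest element $b_1$, where $b=b_1-b_0>0$. The FC receives
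\[Y_k=\sum_{l=1}^LU_{k,l}+Z_k,\]
where the $Z_k$ are i.i.d.\ with a known density $g$ and independent of the observations. The FC declares $H_0$ or $H_1$ at a stopping time $N$. There is no feedback, so we regard $Y_k$ as defined for all $k$. The nodes and the FC may share an independent random seed $\omega$; our algorithms do not use one. The false alarm and miss probabilities are $P_{FA}$ and $P_{MD}$.

We assume that $K(x)=D(g(\cdot-x)\|g)$ is finite and continuous, and put
\begin{equation}\label{eq:kappa}
\kappa=\min_{j\in\mathbb Z,\ 1\leq|j|\leq L}\frac{K(jb)}{|j|}>0 .
\end{equation}
If $g$ is symmetric and log-concave, then $K(x)=E[\log g(Z_1)-\log g(Z_1+x)]$ is even and convex, and $\kappa=K(b)$. For $\mathcal N(0,\sigma^2)$ noise, $\kappa=b^2/(2\sigma^2)$.

A \emph{test} is a family of such procedures with two parameters: a false alarm level $e^{-a}$ and a sampling budget $n$ under $H_0$. The nodes are \emph{untuned} if their rules do not depend on $(a,n)$. A \emph{rate function} is a continuous map $[0,\infty]^L\to[0,\infty)$ which vanishes exactly at the origin.

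\begin{definition}\label{def:attain}
Let $R,M$ be rate functions. A test \emph{attains} $(R,M)$ on a class $\mathcal C$ of alternatives if, as $a,n\to\infty$ in any manner,
\begin{itemize}
\item[(i)] $P_{FA}\leq e^{-a}$;
\item[(ii)] $\limsup N/n\leq1$ under $H_0$, a.s.\ and in expectation;
\item[(iii)] $\limsup N/a\leq1/R(d)$ under each $P\in\mathcal C$, a.s.\ and in expectation;
\item[(iv)] $\liminf n^{-1}|\log P_{MD}|\geq M(r)$ for each $P\in\mathcal C$.
\end{itemize}
When no class is named, $\mathcal C$ consists of all alternatives.
\end{definition}

As in \cite{SS13}, the guarantees are pointwise in $P$. Divergence constraints alone do not permit a uniform bound on $P_{MD}$: the laws in \eqref{eq:hard} below approach $P^0$ in total variation while their divergences stay away from zero.

\section{Universal Source Coding at a Single Node}\label{sec:single}
We drop the node index in this section. Let $\Pi_1,\Pi_2,\ldots$ be finite partitions of $\mathbb R$, each refining or equal to the previous one, which generate the Borel sets and satisfy $|\Pi_m|\leq\sqrt m$. Dyadic uniform quantizers with slowly shrinking step and slowly growing range will do. Let $[x]$ be the cell of $\Pi_m$ containing $x$, and let $\hat P_m$ be the empirical law of $[X_1],\ldots,[X_m]$.

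Take a codelength function $\ell_m$ on $\Pi_m^m$, in nats, such that
\[\sum e^{-\ell_m}\leq1,\qquad \ell_m\leq mH(\hat P_m)+o(m)\ \text{ uniformly}.\]
One example is $\ell_m=mH(\hat P_m)+|\Pi_m|\log(m+1)$. Define
\[W_m=-\ell_m([X_1],\ldots,[X_m])-\sum_{k=1}^m\log P^0([X_k]).\]

\begin{lemma}\label{lem:local}
For any law $P$, with $d=D(P\|P^0)$ and $r=D(P^0\|P)$:
\begin{itemize}
\item[(a)] $\Prb_0(W_m\geq x)\leq e^{-x}$ for all $x$;
\item[(b)] $W_m/m\to d$ in $\Prb_P$-probability;
\item[(c)] $\limsup m^{-1}\log\Prb_P(W_m\leq\sqrt m)\leq-r$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

For a positive integer $q$ let $G_q=\{0,1/q,2/q,\ldots,q\}$. The \emph{level} of the sample is
\begin{equation}\label{eq:level}
V=\begin{cases}0,&W_m\leq\sqrt m,\\ \min\{q,\lceil qW_m/m\rceil/q\},&\text{otherwise.}\end{cases}
\end{equation}
By Lemma \ref{lem:local}(a),
\begin{equation}\label{eq:leveltail}
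\Prb_0(V=x)\leq e^{-m(x-1/q)},\qquad x\in G_q.
\end{equation}
Thus a high level is unlikely under $H_0$, and by part (c) the level $0$ is unlikely under any other law.

\section{Decentralized Detection}\label{sec:dec}
\subsection{Signalling}
Let $G\subset[0,\infty)$ be finite with $0\in G$. A \emph{signalling scheme} on $G$ is a random array $u=(u_l(x))_{l\leq L,\,x\in G}$ with entries in $\mathcal U$. Its law gives the frequencies of the columns of a codebook in which node $l$ has one codeword for each level $x$. For $v,w\in G^L$ put
\[\Gamma(v,w)=E\,K\Big(\sum_{l}\big(u_l(v_l)-u_l(w_l)\big)\Big).\]

\begin{definition}
A pair $(R,M)$ of rate functions is \emph{feasible} if on every such $G$ there is a scheme satisfying, for all $v,w\in G^L$ and $r\in[0,\infty]^L$,
\begin{align}
R(v)&\leq|w|+\Gamma(v,w),\label{eq:S1}\\
M(r)&\leq\sum_{l:\,w_l=0}r_l+\Gamma(0,w).\label{eq:S2}
\end{align}
\end{definition}
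Each right side is the exponent of one way to err: the observations produce the levels $w$, and the noise then makes $w$ look like $v$, or like $0$.

\begin{lemma}\label{lem:code}
Fix a scheme on $G_q$. For all $m$ at least some $m(q)$, there are codewords $c_l(x)\in\mathcal U^m$ and sets $A_v\subset\mathbb R^m$ such that, for all $v,w\in G_q^L$,
\[\mathsf Q_v(A_v)\geq1-1/q,\qquad \mathsf Q_w(A_v)\leq e^{-m(\Gamma(v,w)-1/q)}.\]
Here $\mathsf Q_w$ is the output law when each node $l$ sends $c_l(w_l)$.
\end{lemma}
\begin{proof}
Draw the $m$ columns of the codebook as independent copies of $u$. With $p_w$ the density of $\mathsf Q_w$, let
\[A_v=\{y:p_v(y)\geq e^{m(\Gamma(v,w)-1/q)}p_w(y)\text{ for all }w\}.\]
The second inequality holds for every codebook. Under the random codebook and $\mathsf Q_v$, $\log(p_v/p_w)$ is a sum of $m$ i.i.d.\ integrable variables with mean $\Gamma(v,w)$. Hence $E\sum_v\mathsf Q_v(A_v^c)\to0$, and for large $m$ some codebook satisfies the first inequality.
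\end{proof}

\subsection{Algorithm}
Let $(R,M)$ be feasible, and for each $q$ fix a scheme on $G_q$ satisfying \eqref{eq:S1} and \eqref{eq:S2}. Divide time into blocks, block $m$ having length $m$ and ending at $t_m=m(m+1)/2$. Let $q_m\to\infty$ so slowly that $q_m\leq m$ and $m(q_m)\leq m$ for $m\geq m(1)$. Put
\[\epsilon_m=\frac{L+1}{q_m}+\frac2m\log|G_{q_m}^L|\longrightarrow0 .\]
Set $\xi_m=\zeta_m=0$ for $m<m(1)$. For the other $m$, proceed as follows with the code of Lemma \ref{lem:code}.
\begin{itemize}
\item[(1)] Node $l$ computes its level $V_{m,l}\in G_{q_m}$ by \eqref{eq:level}, from block $m$ alone.
\item[(2)] It sends $c_l(V_{m,l})$ in the first $m$ slots of block $m+1$. Unused slots carry $b_0$.
\item[(3)] From the corresponding output $y\in\mathbb R^m$ the FC computes
\[\xi_m=\log\Big(\frac12+\frac12\sum_{v}e^{m(R(v)-\epsilon_m)}\ind\{y\in A_v\}\Big),\qquad\zeta_m=m\,\ind\{y\in A_0\}.\]
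\item[(4)] At time $t_{m+1}$ the FC declares $H_1$ if $\sum_{j\leq m}\xi_j\geq a$. Failing that, it declares $H_0$ if $\sum_{j\leq m}\zeta_j\geq n$. Otherwise it continues.
\end{itemize}
These nodes are deterministic and untuned.

Nodes that know $a$ can also follow a \emph{schedule}. Take feasible pairs $(R_1,M),\ldots,(R_I,M)$ and $0=\tau_0<\tau_1<\cdots<\tau_I=\infty$. Steps (1)--(3) for the $i$th pair are used in the blocks with $\tau_{i-1}a<t_m\leq\tau_ia$. The untuned algorithm is the case $I=1$.

\subsection{Performance Analysis}
For an alternative $P$, let $\Phi$ be the continuous function with $\Phi(0)=0$ and slope $R_i(d)$ on $(\tau_{i-1},\tau_i)$. Put $\tau^*=\Phi^{-1}(1)$.

\begin{proposition}\label{prop:perf}
The algorithm satisfies (i), (ii) and (iv) of Definition \ref{def:attain} for all alternatives, and $\limsup N/a\leq\tau^*$ a.s.\ under $P$. Moreover, for every $p\geq1$,
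\[\limsup E_0[(N/n)^p]\leq1,\qquad\limsup E_P[(N/a)^p]\leq(\tau^*)^p.\]
In particular, the untuned algorithm attains $(R,M)$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:perf}.
\end{proof}

\section{Asymptotic Optimality of the Decentralized Test}\label{sec:opt}
For $x>0$ define
\[F_x(v)=\sum_l\min(v_l,x),\qquad\mathcal C_x=\{P\neq P^0:\ d_l\leq x,\ r_l\leq x\text{ for all }l\}.\]
On $\mathcal C_x$ we have $F_x(d)=|d|$ and $F_x(r)=|r|$, the rates of the centralized SPRT.

\begin{theorem}\label{thm:main}
Let $h=2\kappa/3$.
\begin{itemize}
\item[(a)] There is a test with untuned nodes, transmitting only $b_0$ and $b_1$, which attains $(F_h,F_h)$ on all alternatives. For every $P\in\mathcal C_h$ it satisfies, as $a,n\to\infty$,
\begin{equation}\label{eq:sprt}
E_P[N]\sim\frac{|\log P_{FA}|}{\sum_lD(P_l\|P_l^0)},\qquad E_0[N]\sim\frac{|\log P_{MD}|}{\sum_lD(P_l^0\|P_l)}.
\end{equation}
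To first order these are the least expected sample sizes for the same error probabilities, even among tests that see all the observations and know $P$.
\item[(b)] Let $g$ be symmetric and log-concave, and let the $P_l^0$ be nonatomic. If $x>h$, then no test, tuned or not, attains $(F_x,F_x)$ on $\mathcal C_x$. This remains true if the class is further restricted by $d_l\geq\lambda$ for all $l$, for any $\lambda<x$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The factor $2/3$ arises because a node must keep three situations apart: the null, a weak alternative and a strong alternative. In any one slot, the three pairwise distances between its signals add up to at most $2b$.

The next theorem shows that the algorithm of Section \ref{sec:dec} attains every pair of rate functions that untuned nodes can attain.

\begin{theorem}\label{thm:region}
Let the $P_l^0$ be nonatomic. A pair of rate functions is attained by a test with untuned nodes if and only if it is feasible.
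\end{theorem}
\begin{proof}
See Appendix \ref{app:region}.
\end{proof}

\begin{remark}
Feasibility does not involve $P^0$, and \eqref{eq:S1}--\eqref{eq:S2} are linear in the law of $u$. For finite $\mathcal U$ and a given $G$ they form a linear program.
\end{remark}

\subsection{Gaussian Channel}
Let $Z_k\sim\mathcal N(0,\sigma^2)$, so that $K(jb)=\kappa j^2$. Define the cut-set rate
\[C(v)=\min_{S\subset\{1,\ldots,L\}}\Big(\sum_{l\notin S}v_l+\kappa|S|^2\Big).\]

\begin{theorem}\label{thm:gauss}
Let the noise be Gaussian and the $P_l^0$ nonatomic.
\begin{itemize}
\item[(a)] If a test attains $(R,M)$ on a class containing $P$, even on $\{P\}$, then $R(d)\leq C(d)$ and $M(r)\leq C(r)$.
\item[(b)] For every $L$ some test attains $(C/3,C/2)$. No test attains $(C/\rho,C/\rho)$ with $\rho<3/2$.
\item[(c)] Let $\rho_L$ be the infimum of those $\rho$ for which a test with untuned nodes attains $(C/\rho,C/\rho)$. As $L\to\infty$,
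\[\rho_L=\Big(\frac4{\pi^2}+o(1)\Big)(\log\log L)^2 .\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:gauss}.
\end{proof}

\subsection{Example}
The decentralized experiments of \cite{SS13} use $L=5$, $b_1=-b_0=1$ and $\sigma^2=1$. Then $\kappa=2$ and $h=4/3$. For centered Gaussian observations with variance $1$ under $H_0$ and $5$ under $H_1$, $(d_l,r_l)\approx(1.195,0.405)$. For Pareto observations with shapes $10$ and $3$, $(d_l,r_l)\approx(1.129,0.504)$. Both alternatives lie in $\mathcal C_h$, so \eqref{eq:sprt} applies.

With symmetric signalling and Gaussian noise, $E|\xi^*|\geq|E\xi^*|=\Delta$ in \eqref{eq:old}. That bound therefore exceeds $2/|d|$, twice the constant in \eqref{eq:sprt}. In the Gaussian experiment it exceeds $0.334$, whereas our constant is about $0.167$. This compares limits; we make no claim about small samples.

\section{Conclusions}\label{sec:con}
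An unknown alternative and a noisy reporting MAC together cost nothing to first order when the local divergences are at most $2\kappa/3$. For symmetric log-concave noise this range cannot be enlarged. Beyond it, two families of linear inequalities describe the rates of untuned nodes. On the Gaussian channel their optimal loss grows like $(\log\log L)^2$, while the optimal loss of tuned nodes lies between $3/2$ and $3$. We have not determined the exact loss of tuned nodes for general $L$, nor any second order terms.

\appendices
\section{Proof of Lemma \ref{lem:local}}\label{app:local}
(a) Kraft's inequality gives $E_0e^{W_m}\leq1$. Apply Markov's inequality.

(b) Let $D_i$ denote divergence after restriction to $\Pi_i$. For nested generating partitions $D_i\uparrow D$ (\cite{Gray}). For fixed $i$ and $m\geq i$, data processing gives
\begin{equation}\label{eq:Wlower}
W_m/m\geq D_m(\hat P_m\|P^0)-o(1)\geq D_i(\hat P_m\|P^0)-o(1),
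\end{equation}
with a deterministic $o(1)$. The law of large numbers and lower semicontinuity yield $\liminf W_m/m\geq D_i(P\|P^0)$ a.s. Now let $i\to\infty$.

If $d<\infty$, put $\Lambda_m=\sum_{k\leq m}\log(dP/dP^0)(X_k)$. Then $E_Pe^{W_m-\Lambda_m}\leq E_0e^{W_m}\leq1$ and $\Lambda_m/m\to d$ a.s. This gives the matching upper bound in probability.

(c) By \eqref{eq:Wlower} and Pinsker's inequality, $W_m\leq\sqrt m$ forces the type on $\Pi_i$ to lie within $o(1)$ of $P^0$. There are at most $(m+1)^{|\Pi_i|}$ types, and a type $Q$ has probability at most $e^{-mD_i(Q\|P)}$. By lower semicontinuity the limit superior is at most $-D_i(P^0\|P)$. Let $i\to\infty$.\qed

\section{Proof of Proposition \ref{prop:perf}}\label{app:perf}
The pair $(\xi_m,\zeta_m)$ depends only on the observations of block $m$ and the noise of block $m+1$. These pairs are therefore independent. We first estimate one block for one feasible pair $(R,M)$, writing $q=q_m$.

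By \eqref{eq:leveltail}, independence of the nodes, Lemma \ref{lem:code} and \eqref{eq:S1},
\[\Prb_0(y\in A_v)\leq\sum_we^{-m(|w|-L/q)}e^{-m(\Gamma(v,w)-1/q)}\leq\frac{e^{-m(R(v)-\epsilon_m)}}{|G_q^L|}.\]
Hence $E_0e^{\xi_m}\leq1$. Under an alternative,
\begin{equation}\label{eq:missblock}
\Prb_P(y\in A_0)\leq\sum_we^{-m(\Gamma(0,w)-1/q)}\prod_{l:\,w_l=0}\Prb_P(V_{m,l}=0)\leq e^{-m(M(r)-o(1))}.
\end{equation}
The last step uses Lemma \ref{lem:local}(c) and \eqref{eq:S2}. An infinite $r_l$ may be replaced by $M(r)$ on the right of \eqref{eq:S2} without invalidating it.

With probability at least $1-1/q$ we have $y\in A_{V_m}$, and then $\xi_m\geq m(R(V_m)-\epsilon_m)-\log2$. In all cases $-\log2\leq\xi_m\leq m\max R$. By Lemma \ref{lem:local}, $V_m\to d$ in $\Prb_P$-probability and $\Prb_0(V_m=0)\to1$. Since $R$ is continuous,
\begin{equation}\label{eq:means}
\liminf E_P[\xi_m]/m\geq R(d),\qquad E_0[\zeta_m]/m\to1 .
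\end{equation}

\emph{Errors.} For any schedule, $\exp(\sum_{j\leq m}\xi_j)$ is a supermartingale under $H_0$. Ville's inequality gives $P_{FA}\leq e^{-a}$. For $0<\mu<M(r)$,
\[P_{MD}\leq\Prb_P\Big(\sum_{m\geq1}\zeta_m\geq n\Big)\leq e^{-\mu n}\prod_{m\geq1}\big(1+e^{\mu m}\Prb_P(\zeta_m=m)\big).\]
Apply \eqref{eq:missblock} to each of the $I$ pairs. The product is then bounded by a constant independent of $(a,n)$, which proves (iv).

\emph{Delays.} Let $\xi_m^{(i)}$ be the statistic that the $i$th pair would produce in block $m$, from the same observations and noise. It does not depend on $(a,n)$, and $|\xi_m^{(i)}|\leq Bm$ for a constant $B$. By Hoeffding's inequality, for $\delta>0$,
\[\Prb_P\Big(\Big|\sum_{j\leq m}(\xi_j^{(i)}-E_P\xi_j^{(i)})\Big|>\delta t_m\Big)\leq2e^{-\delta^2m/(8B^2)}.\]
The last $m$ at which this event occurs has an exponential tail. So the centered sums are bounded in modulus, for all $m$, by $\delta t_m$ plus one random variable with all moments finite.

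The first $m$ blocks split into at most $I$ runs, one for each pair. Their endpoints are within $m$ of the times $\min(\tau_ia,t_m)$. Sum over the runs, use \eqref{eq:means}, and rename $\delta$. For every $\delta>0$ we obtain a variable $\Xi\geq0$, with all moments finite and not depending on $(a,n)$, such that
\[\sum_{j\leq m}\xi_j\geq a\Phi(t_m/a)-\delta t_m-\Xi\qquad\text{for all }m,a .\]
Let $\gamma=\min_iR_i(d)>0$ and $\delta<\gamma$. For $t_m\geq a\tau^*$ we have $a\Phi(t_m/a)\geq a+\gamma(t_m-a\tau^*)$. The sum thus reaches $a$ once
\[t_m\geq x:=\frac{\gamma a\tau^*+\Xi}{\gamma-\delta}.\]
Hence $N\leq x+O(1+\sqrt x)$. Let $a\to\infty$ and then $\delta\to0$ to get the a.s.\ bound and the moment bounds.

Under $H_0$ the same argument gives $\sum_{j\leq m}\zeta_j\geq(1-\delta)t_m-\Xi$, and hence the bounds on $N/n$.\qed

\section{Lemmas for the Converse Results}\label{app:tools}
Let $\Prb_P^t$ be the law of $(\omega,Y_1,\ldots,Y_t)$ when the observations have laws $P$. In the next lemma any of $P,Q,P'$ may equal $P^0$.

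\begin{lemma}\label{lem:three}
Let $X,X'$ be observation arrays with laws $P$ and $Q$, coupled in any way independently of $\omega$. Let $U,U'$ be the inputs that the node rules produce from them. Then, for any $P'$,
\[\frac1tD(\Prb_P^t\|\Prb_{P'}^t)\leq D(Q\|P')+\frac1t\sum_{k=1}^tE\,K\Big(\sum_l(U_{k,l}-U'_{k,l})\Big).\]
\end{lemma}
\begin{proof}
Compare two laws of $(\omega,X',Y)$ up to time $t$. In the first, $X'$ has law $Q$ and $Y$ is the channel output for $U$. In the second, $X'$ has law $P'$ and $Y$ is the channel output for $U'$. Their $(\omega,Y)$-marginals are $\Prb_P^t$ and $\Prb_{P'}^t$.

By the chain rule, the divergence between the two laws is $tD(Q\|P')$ plus the conditional divergence of $Y$ given $(\omega,X')$. By convexity, conditioning on $X$ as well can only increase the latter term, and it then equals the sum of the $K$ terms. Data processing completes the proof.
\end{proof}

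Suppose a test attains $(R,M)$ on a class containing $P$. Fix $\epsilon>0$, and for each $t$ take the procedure with $a=tR(d)/(1+\epsilon)$ and $n=t/(1+\epsilon)$. The event $\{N\leq t,\ H_1\text{ declared}\}$ has $\Prb_P$-probability tending to one and $\Prb_0$-probability at most $e^{-a}$. The event $\{N\leq t,\ H_0\text{ declared}\}$ has $\Prb_0$-probability tending to one and $\Prb_P$-probability at most $e^{-n(M(r)-o(1))}$. Since $D(\mu\|\nu)\geq\mu(A)|\log\nu(A)|-\log2$ for any event $A$,
\begin{equation}\label{eq:stein}
\liminf_t\frac{D(\Prb_P^t\|\Prb_0^t)}t\geq\frac{R(d)}{1+\epsilon},\qquad\liminf_t\frac{D(\Prb_0^t\|\Prb_P^t)}t\geq\frac{M(r)}{1+\epsilon}.
\end{equation}
For untuned nodes these laws do not depend on $(a,n)$, so \eqref{eq:stein} holds with $\epsilon=0$.

We next construct alternatives that are hard to tell from one another. Let $P_l^0$ be nonatomic and $\eta>0$ small. Choose disjoint sets of $P^0_l$-measure $\eta e^{-1/\eta}$ and $\eta$. For $x,y>0$ let $P_l^{x,y}$ give them the masses $x\eta$ and $\eta e^{-y/\eta}$. Its density with respect to $P_l^0$ is constant on each of the two sets and on the remainder. For fixed $x,y,x',y'>0$, as $\eta\to0$,
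\begin{equation}\label{eq:hard}
D(P_l^{x,y}\|P_l^0)\to x,\qquad D(P_l^0\|P_l^{x,y})\to y,\qquad D(P_l^{x',y'}\|P_l^{x,y})\to0 .
\end{equation}
Indeed, the remainder contributes $O(\eta)$ in each case, and the two sets contribute respectively
\[x+x\eta\log x-ye^{-y/\eta},\quad y-(1+\eta\log x)e^{-1/\eta},\quad x'\eta\log\frac{x'}x+(y-y')e^{-y'/\eta}.\]

\begin{lemma}\label{lem:triangle}
Let $g$ be symmetric and log-concave. Suppose a test attains $(R,M)$ on a class which contains $P=(P_l^{x,x})_{l\leq L}$ for all small $\eta$. Then, with $\mathbf x=(x,\ldots,x)$,
\[2R(\mathbf x)+M(\mathbf x)\leq3(L-j)x+2K(jb),\qquad1\leq j\leq L.\]
\end{lemma}
\begin{proof}
Use the procedures of \eqref{eq:stein}. Give each node $l\leq j$ three independent observation sequences, with laws $P_l^{x,x}$, $P_l^{\epsilon,x}$ and $P_l^0$. Let $\Sigma_k^1,\Sigma_k^2,\Sigma_k^3$ be the resulting total inputs of these $j$ nodes at time $k$. Apply Lemma \ref{lem:three} three times, as in the table. The nodes $l>j$ have identical observations in $X$ and $X'$.
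\[
\begin{array}{c|c|c|c|c|c}
X,\ l\leq j&X',\ l\leq j&l>j&P'&\lim_{\eta\to0}D(Q\|P')&\text{argument of }K\\\hline
P_l^{x,x}&P_l^{\epsilon,x}&P_l^{x,x}&P^0&j\epsilon+(L-j)x&\Sigma^1_k-\Sigma^2_k\\
P_l^{x,x}&P_l^0&P_l^{x,x}&P^0&(L-j)x&\Sigma^1_k-\Sigma^3_k\\
P_l^0&P_l^{\epsilon,x}&P_l^0&P&(L-j)x&\Sigma^3_k-\Sigma^2_k
\end{array}
\]
The three totals lie in an interval of length $jb$, so their pairwise distances sum to at most $2jb$. By convexity and symmetry, $K(s)\leq|s|K(jb)/(jb)$ for $|s|\leq jb$. The three $K$ terms thus sum to at most $2K(jb)$. Add the three inequalities, let $t\to\infty$ using \eqref{eq:stein}, then let $\eta\to0$ and $\epsilon\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
(a) For $\theta>0$ define the \emph{three-slot scheme} as follows. Let $\Theta$ be uniform on $(0,\theta)$. A level $x$ has class $0$ if $x=0$, class $1$ if $0<x\leq\Theta$, and class $2$ if $x>\Theta$. Pick one of the three classes uniformly, independently of $\Theta$. Set $u_l(x)=b_1$ if $x$ is in the chosen class, and $u_l(x)=b_0$ otherwise.

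Let $\Delta_i$ be the number of entries of $v$ in class $i$ minus the corresponding number for $w$. Then
\begin{equation}\label{eq:slot}
\Gamma(v,w)=\frac13\sum_{i=0}^2E\,K(b\Delta_i),\qquad\sum_i\Delta_i=0,\qquad\theta E\Delta_2=F_\theta(v)-F_\theta(w).
\end{equation}
By \eqref{eq:kappa}, $\Gamma(v,w)\geq\frac\kappa3\sum_iE|\Delta_i|\geq hE|\Delta_j|$ for each $j$.

Take $\theta=h$. The choice $j=2$ gives $\Gamma(v,w)\geq F_h(v)-|w|$, which is \eqref{eq:S1}. For $v=0$ we have $\Delta_0=\#\{l:w_l>0\}$. So $\Gamma(0,w)\geq h\,\#\{l:w_l>0\}$, which gives \eqref{eq:S2} with $M=F_h$. Thus $(F_h,F_h)$ is feasible, and Proposition \ref{prop:perf} shows that it is attained.

For $P\in\mathcal C_h$ this gives the upper bounds in \eqref{eq:sprt}. Wald's lower bounds \cite{Wald} state that any sequential test of $P^0$ against $P$, based on all the observations, satisfies
\[|d|\,E_P[N]\geq\mathrm{kl}(1-P_{MD},P_{FA}),\qquad|r|\,E_0[N]\geq\mathrm{kl}(1-P_{FA},P_{MD}),\]
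where $\mathrm{kl}$ is the binary divergence. As both errors vanish, the right sides are asymptotic to $|\log P_{FA}|$ and $|\log P_{MD}|$. This proves \eqref{eq:sprt} and the optimality.

(b) Choose $x'$ with $\max(h,\lambda)<x'<x$. By \eqref{eq:hard}, $(P_l^{x',x'})_l$ belongs to the class for small $\eta$. If $(F_x,F_x)$ were attained, Lemma \ref{lem:triangle} with $j=1$ would give $3Lx'\leq3(L-1)x'+2\kappa$. This says $x'\leq h$, a contradiction.\qed

\section{Proof of Theorem \ref{thm:region}}\label{app:region}
Sufficiency is Proposition \ref{prop:perf}. For necessity, let a test with untuned nodes attain $(R,M)$, and fix $G$. Put $Q_l(0)=P_l^0$ and $Q_l(x)=P_l^{x,1}$ for $x\in G\setminus\{0\}$. Write $Q(v)=(Q_l(v_l))_l$.

For each $(l,x)$ generate an independent observation sequence with law $Q_l(x)$, and feed it to the rule of node $l$, using one common seed. Let $u_l(x)$ be the resulting input at a common time chosen uniformly from $\{1,\ldots,t\}$. This is a scheme on $G$; call its divergence function $\Gamma_{t,\eta}$.

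Lemma \ref{lem:three} gives, for $v\neq0$, any $w$, and $P'=(P_l^{1,r_l})_l$ with $r\in(0,\infty)^L$,
\begin{align*}
t^{-1}D(\Prb^t_{Q(v)}\|\Prb^t_0)&\leq D(Q(w)\|P^0)+\Gamma_{t,\eta}(v,w),\\
t^{-1}D(\Prb^t_0\|\Prb^t_{P'})&\leq D(Q(w)\|P')+\Gamma_{t,\eta}(0,w).
\end{align*}
The laws of schemes form a weakly compact set, on which $\Gamma$ is continuous. Take a weak limit along a sequence $t\to\infty$, and then a limit of these limits along a sequence $\eta\to0$. The resulting scheme does not depend on $v,w,r$.

By \eqref{eq:stein}, \eqref{eq:hard} and the continuity of $R$ and $M$, the left sides are in the limit at least $R(v)$ and $M(r)$. By \eqref{eq:hard}, the first terms on the right tend to $|w|$ and $\sum_{l:w_l=0}r_l$. This proves \eqref{eq:S1} for $v\neq0$ and \eqref{eq:S2} for $r\in(0,\infty)^L$. The case $v=0$ is trivial, and the remaining $r$ follow by continuity.\qed

\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}
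We measure levels and rates in units of $\kappa$, and the times $\tau_i$ in units of $1/\kappa$. Thus $\kappa=1$ and $C\leq L^2$.

\subsection{Part (a)}
In Lemma \ref{lem:three} take $P'=P^0$. Let $Q_l=P_l^0$ for $l\in S$, and let $X'$ coincide with $X$ at the other nodes. The right side is at most $\sum_{l\notin S}d_l+|S|^2$. Then \eqref{eq:stein} gives $R(d)\leq C(d)$. Exchanging $P$ and $P^0$ gives $M(r)\leq C(r)$.

\subsection{Part (b)}
For $x\geq L^2$ we have $C(\mathbf x)=L^2$. Lemma \ref{lem:triangle} with $j=L$ gives $3L^2/\rho\leq2L^2$, so $\rho\geq3/2$.

For the construction we use three-slot schemes with $\theta$ decreasing in time. Three numbers with zero sum satisfy $\sum_i\Delta_i^2\geq\frac32\Delta_j^2$. So \eqref{eq:slot} and Jensen's inequality give
\begin{equation}\label{eq:gslot}
\Gamma(v,w)\geq\frac{(F_\theta(v)-|w|)_+^2}{2\theta^2},\qquad\Gamma(0,w)\geq\frac12\big(\#\{l:w_l>0\}\big)^2 .
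\end{equation}
Let $\psi(z)=z^2/2$ for $0\leq z\leq1$ and $\psi(z)=z-1/2$ for $z\geq1$. Minimizing over $|w|$ shows that $(R^\theta,C/2)$ is feasible, where $R^\theta=\theta^2\psi(F_\theta/\theta^2)$. By Appendix \ref{app:main} and \eqref{eq:gslot}, $(F_{2/3},C/2)$ is feasible too.

Fix $d\neq0$ and write $C=C(d)$. If $k$ entries of $d$ exceed $\theta$, taking them as the set $S$ shows that $F_\theta(d)\geq k\theta+(C-k^2)_+$. This expression is concave in $k$ on $[0,\sqrt C]$ and increasing afterwards. Hence
\begin{equation}\label{eq:FC}
F_\theta(d)\geq\min(C,\theta\sqrt C).
\end{equation}

Choose a schedule with $\tau_1=1/(10L^2)$, $\tau_{I-1}=9/4$ and $\tau_i\leq1.01\,\tau_{i-1}$ for $1<i<I$. Let $R_i=R^\theta$ with $\theta=\tau_i^{-1/2}$ for $i<I$, and let $R_I=F_{2/3}$. The function $f(z)=\psi(\min(z,\sqrt z))$ is increasing. For $\tau\in(\tau_{i-1},\tau_i)$ with $1<i<I$, \eqref{eq:FC} gives
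\[\Phi'(\tau)\geq\frac{f(C\tau_i)}{\tau_i}\geq\frac{f(C\tau)}{1.01\,\tau}.\]
For $\tau>9/4$ it gives $\Phi'(\tau)\geq\min(C,\sqrt{C/\tau})\geq f(C\tau)/\tau$. Since $C\tau_1\leq0.1$,
\[1.01\,\Phi(3/C)\geq\int_{0.1}^3\frac{f(z)}z\,dz=0.2475+2(\sqrt3-1)-\tfrac12\log3>1.16 .\]
So $\tau^*\leq3/C$, and by Proposition \ref{prop:perf} the test attains $(C/3,C/2)$.

\subsection{Part (c), Upper Bound}
Let $J$ be the least integer with $2^{J-1}\geq L^2$, so that $\log J\sim\log\log L$. Give the level $x$ the index $j(x)=\#\{1\leq i\leq J:x\geq2^{i-1}\}$.

Put $\phi_0=1/(J\log J)$ and $\phi_1=\phi_0/\log J$. Let $\Omega$ have density proportional to $1/\phi$ on $[\phi_1,\pi]$. Let $\Psi$ be uniform on $[0,2\pi]$ and independent of $\Omega$. Set $u_l(x)=b_1$ if $\cos(j(x)\Omega+\Psi)>0$, and $u_l(x)=b_0$ otherwise. Let $\Gamma_1$ be the divergence function of this scheme.

Fix $v,w$ and define
\[\nu_j=\#\{l:j(v_l)=j\}-\#\{l:j(w_l)=j\},\qquad T_i=\sum_{j\geq i}\nu_j,\qquad T=\max_i|T_i|.\]
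The sequence $(T_i)$ is supported on $1\leq i\leq J$, and the Fourier transforms satisfy $|\hat\nu(\phi)|=2\sin(\phi/2)|\hat T(\phi)|$ on $[0,\pi]$. The $o(1)$ terms below are uniform in $v,w$.

The Fourier series of $\sgn\cos$ gives
\[4\Gamma_1(v,w)=\sum_{k\geq1\text{ odd}}\frac8{\pi^2k^2}E|\hat\nu(k\Omega)|^2\geq\frac{1-o(1)}{\log J}\int_{\phi_0}^\pi|\hat\nu(\phi)|^2\frac{d\phi}\phi .\]
For the inequality keep the terms with $k\leq\log J$, whose weights sum to $1-o(1)$. For these, $k\Omega$ has density $1/(\phi\log(\pi/\phi_1))$ on an interval containing $[\phi_0,\pi]$.

By Fourier inversion, $T\leq\pi^{-1}\int_0^\pi|\hat T|$. The interval $[0,\phi_0]$ contributes at most $\phi_0JT/\pi=o(1)T$. On the rest, the Cauchy--Schwarz inequality gives
\[(1-o(1))T^2\leq\frac1{\pi^2}\int_{\phi_0}^\pi|\hat\nu(\phi)|^2\frac{d\phi}\phi\int_{\phi_0}^\pi\frac{\phi\,d\phi}{4\sin^2(\phi/2)} .\]
The last integral is $(1+o(1))\log J$. Therefore
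\begin{equation}\label{eq:A}
T^2\leq A\,\Gamma_1(v,w),\qquad A=(4/\pi^2+o(1))(\log J)^2 .
\end{equation}

We claim that
\begin{equation}\label{eq:claim}
C(v)\leq T^2+2|w|+F_1(v).
\end{equation}
If some $w_l$ has index $J$, then $|w|\geq L^2\geq C(v)$. Otherwise let $S$ index the $T$ largest entries of $v$. For each $i\geq1$,
\[\#\{l\notin S:j(v_l)\geq i\}\leq\#\{l:j(w_l)\geq i\}.\]
In particular no $v_l$ with $l\notin S$ has index $J$, so $v_l<2^{j(v_l)}$ for these $l$. It follows that
\[\sum_{l\notin S,\,v_l\geq1}v_l\leq\sum_{l:\,w_l\geq1}2^{j(w_l)}\leq2|w|.\]
The entries below $1$ sum to at most $F_1(v)$, which proves \eqref{eq:claim}.

Let $\Gamma_2$ belong to the three-slot scheme with $\theta=2/3$. By Appendix \ref{app:main}, $F_1(v)\leq\frac32F_{2/3}(v)\leq\frac32(|w|+\Gamma_2(v,w))$. With \eqref{eq:A}, \eqref{eq:claim} and \eqref{eq:gslot},
\[C(v)\leq\tfrac72|w|+A\Gamma_1(v,w)+2\Gamma_2(v,w),\qquad C(r)\leq\sum_{l:\,w_l=0}r_l+2\Gamma_2(0,w).\]
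Mix the two schemes with probabilities $A/(A+2)$ and $2/(A+2)$. Once $A\geq3/2$, the mixture satisfies \eqref{eq:S1} and \eqref{eq:S2} with $R=M=C/(A+2)$. Hence $\rho_L\leq A+2$.

\subsection{Part (c), Lower Bound}
Let untuned nodes attain $(C/\rho,C/\rho)$. Put $B=\lceil\log L\rceil$, and now let $J=\lfloor\log L/\log B\rfloor$. Again $\log J\sim\log\log L$. By Theorem \ref{thm:region}, some scheme on $G=\{0\}\cup\{2B^j:0\leq j\leq J\}$ satisfies \eqref{eq:S1}.

Put $s_l(x)=(2u_l(x)-b_0-b_1)/b\in[-1,1]$. With $\|\cdot\|$ the $L^2$ norm,
\[\Gamma(v,w)=\frac14\Big\|\sum_l\big(s_l(v_l)-s_l(w_l)\big)\Big\|^2.\]
Let $y_j=L^{-1}\sum_ls_l(2B^j)$ for $0\leq j\leq J$, and $y_j=0$ for other integers $j$. Then $\|y_j\|\leq1$.

Fix $1\leq i\leq J$ and probability vectors $p$ on $\{i,\ldots,J\}$ and $p'$ on $\{0,\ldots,i-1\}$. We claim that $\bar y=\sum_j(p_j-p'_j)y_j$ satisfies
\begin{equation}\label{eq:margin}
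\|\bar y\|^2\geq4(1/\rho-3/B).
\end{equation}
Choose $k=B^i\leq L$ distinct nodes uniformly at random. For each chosen node independently, let $v_l=2B^j$ with $j\sim p$, and $w_l=2B^{j'}$ with $j'\sim p'$. Put $v_l=w_l=0$ at the other nodes. Then $|w|\leq2k^2/B$. A set $S$ containing $k'$ of the chosen nodes has value at least $k'^2+2k(k-k')\geq k^2$ in the definition of $C$, so $C(v)\geq k^2$.

Let $\bar y_l=\sum_j(p_j-p_j')s_l(2B^j)$; the average of these over $l$ is $\bar y$. The average of $\langle\bar y_l,\bar y_{l'}\rangle$ over $l\neq l'$ equals
\[\frac{L^2\|\bar y\|^2-\sum_l\|\bar y_l\|^2}{L(L-1)}\leq\|\bar y\|^2 .\]
On expanding the square, the mean of $\Gamma(v,w)$ is therefore at most $k+k^2\|\bar y\|^2/4$. Averaging \eqref{eq:S1} gives
\[k^2/\rho\leq2k^2/B+k+k^2\|\bar y\|^2/4,\]
and \eqref{eq:margin} follows since $k\geq B$.

Let $H=\lfloor J/\log J\rfloor$, and for $0\leq j<H$ put
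\[\beta_j=\frac1{2j+1}\Big(1-\frac{2j+1}{2H}\Big),\qquad\beta=\sum_j\beta_j=\tfrac12\log H+O(1).\]
The sum $\sum_j\beta_j\sin((2j+1)\phi)$ is a Fej\'er mean of $\frac\pi4\sgn\sin\phi$, so its modulus is at most $\pi/4$. Define
\[z_i=\beta^{-1}\sum_j\beta_j(y_{i+j}-y_{i-1-j}).\]
The frequency response of this filter has modulus $2\beta^{-1}|\sum_j\beta_j\sin((2j+1)\phi/2)|\leq\pi/(2\beta)$. By Parseval's identity,
\[\sum_i\|z_i\|^2\leq(J+1)\frac{\pi^2}{4\beta^2}.\]
For each of the $(1-o(1))J$ indices $H\leq i\leq J-H+1$, the bound \eqref{eq:margin} applies to $z_i$. Hence
\[4\Big(\frac1\rho-\frac3B\Big)\leq(1+o(1))\frac{\pi^2}{(\log J)^2}.\]
Since $1/B=o((\log J)^{-2})$, we get $\rho\geq(4/\pi^2-o(1))(\log\log L)^2$.\qed

\end{document}
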